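\documentclass[onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Jt}{\widetilde{J}}
\newcommand{\Ft}{\widetilde{F}}
\newcommand{\sbar}{\bar{s}}
\newcommand{\smax}{s_{\max}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\law}{\mathrm{law}}

\begin{document}

\title{Learning in Time-Varying Monotone Network Games without Independence: Optimal Rates in the Population Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study projected gradient play in repeated $N$-agent network games whose links and participants change at random. Al Taha, Rokade and Parise proved convergence to the equilibrium of the expected game when that game is strongly monotone and every round uses an independent network. Their mean-square error is $O(N/k)$ in round $k$, and their average regret over $T$ rounds is $O(\sqrt{N/T}+\sqrt{\log N/N})$. For costs with Lipschitz gradients, we show that every agent has average squared error and average regret $O(1/T+1/N)$ in the rounds it attends, under \emph{arbitrary} dependence between rounds. Neither mixing nor ergodicity is needed. For independent rounds, the mean-square error of each agent is $O(1/(Nk))$ after $O(\log N)$ rounds. No learning rule can improve the terms $1/N$ and $1/(Nk)$. Without Lipschitz gradients, the average regret is $O(T^{-1/2}+N^{-1/2})$ for independent rounds, and it still vanishes as $N,T\to\infty$ under arbitrary dependence. The main tool is an inequality that carries monotonicity from the expected game to the realized game, even when strategies depend on the realization.
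\end{abstract}

\section{Introduction}

In large markets, communication systems and online platforms, agents adjust their decisions while the set of active participants and the links among them keep changing. These changes are usually persistent. A user who is online now is likely to be online a moment later, and a trading relationship can outlast many rounds of adjustment. Persistence complicates the analysis of learning, because strategies are computed from past networks and are therefore correlated with the current one. This paper shows that such correlation does little harm in a large population, and determines how the accuracy of gradient play depends on the number of agents.

\subsection{Main contributions}

Our starting point is the work of Al Taha, Rokade and Parise \cite{ARP}, which extends their earlier study of linear quadratic games \cite{ARP23}. In their model, links and participants are drawn independently in each round from a product law $\pi$, and the expected game is strongly monotone with equilibrium $\sbar$. They prove that the iterates $s^k$ of gradient play converge to $\sbar$ almost surely. Their rates for $\|s^k-\sbar\|^2$ are $O(N/k)$ in expectation and $o(k^{-1+\epsilon})$ almost surely, and their bound on expected average regret is $O(\sqrt{N/T}+\sqrt{\log N/N})$. For the same dynamics, we obtain the following results.

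\begin{enumerate}
\item \emph{Arbitrary dependence.} Consider any random sequence of networks, and let $h$ be the average relative entropy of a single round with respect to $\pi$. With a constant step size, the average squared error and the average regret of every agent, counted when it is present, are $O(1/T+(1+h)/N)$ in expectation (Theorems \ref{thm:main} and \ref{thm:regret}). The bound does not depend on how the rounds are coupled.
\item \emph{Independent rounds.} Each agent satisfies $\E\|s_i^k-\sbar_i\|^2=O(1/(Nk))$ after $O(\log N)$ rounds, which removes the factor $N$ from the rate of \cite{ARP}. The almost sure rate is $O(\log\log k/(Nk))$ (Theorem \ref{thm:iid} and Corollary \ref{cor:iid}).
\item \emph{Optimality.} The terms $(1+h)/N$ in the regret and $1/(Nk)$ in the error are optimal among all learning rules, including centralized ones (Proposition \ref{prop:lower}).
\end{enumerate}

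The upper bounds above assume Lipschitz gradients. This holds for linear quadratic games but is not assumed in \cite{ARP}, and we show that the convergence bounds fail without it. We therefore also treat games that satisfy only the assumptions of \cite{ARP}. For these, the average regret is $O(T^{-1/2}+N^{-1/2})$ with independent rounds and $O(T^{-1/4}+N^{-1/10})$ with arbitrarily dependent rounds of law $\pi$ (Theorem \ref{thm:nonsmooth}). We do not claim that the exponents in that theorem are sharp. Throughout, optimality refers to the dependence on $N$, $k$ and $h$, and not to the other parameters.

\subsection{Related works}

Results on learning in \textit{time-varying games}, such as \cite{DMSV}, impose monotonicity on the stage games and bound the tracking error through the variation of their equilibria. Here only the expected game is assumed to be monotone, and absent agents do not update. The theory of \textit{graphon games} \cite{PO} compares the equilibrium of a sampled network with that of its limit. We follow a learning trajectory through many dependent samples.

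\textit{Stochastic approximation with dependent noise} is classically handled by averaging over time \cite{KY}. Finite-time bounds are known for monotone problems with Markovian noise \cite{KLL,Bez,NLP} and with long-range dependent noise \cite{CYOB}. These bounds require the dependence to decay. Our argument averages over the population, so it also covers networks that never mix. For independent noise, it is known that the variance at the solution governs the error \cite{BM} and that almost sure rates involve an iterated logarithm \cite{Pel,PRS}. In that case our contribution is the sharp dependence on $N$ for each individual agent.

Our decoupling lemma is related to \textit{subsampling theorems} for constraint satisfaction problems \cite{AFKK,BHHS,BW}. We need an error that shrinks with the distance from equilibrium, and we allow the sampling law to be perturbed. The proof borrows two devices. Conditioning on a Gaussian observation comes from Eldan \cite{Eld}, in the form given by El Alaoui and Montanari \cite{EM}. Resampling independently from conditional marginals comes from correlation rounding \cite{RT}.

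\subsection{Paper organization}

Section \ref{sec:prelim} recalls the game and the results for independent rounds. Section \ref{sec:model} describes the general network model and proves the decoupling lemma. Section \ref{sec:analysis} contains the convergence, regret and lower bounds, and Section \ref{sec:conclusion} closes with open questions. A concentration estimate is proved in the appendix.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|X\|_{L^2}=(\E\|X\|^2)^{1/2}$. A vector written without its agent index is the stack of the agents' vectors. Projection onto $\mathcal X$ is $\Pi_{\mathcal X}$, relative entropy is $\KL(\cdot\|\cdot)$, and mutual information is $I(\cdot\,;\cdot)$. The letter $C$ denotes a positive constant that may change from line to line. It depends only on those of the parameters $n,\smax,\bar J,\mu,p,L,L_J$ that occur in the assumptions in force. In particular, it never depends on $N$, on time, on the agent or on the network process.

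\section{Preliminaries}\label{sec:prelim}

This section recalls the model of \cite{ARP} and its convergence theorem.

\subsection{One shot game}

A \emph{configuration} is a pair $\omega=(G,P)$. The matrix $G\in[0,1]^{N\times N}$ has zero diagonal and contains the link weights, and $P\in\{0,1\}^N$ indicates which agents are present. Agent $i$ chooses $s_i\in\Scal_i\subset\R^n$ and pays $J_i(s_i,z_i(s|\omega))$, where
\[
z_i(s|\omega):=\frac1N\sum_{j=1}^N G_{ij}P_js_j .
\]
Let $\Scal:=\prod_i\Scal_i$ and $g_i(x,z):=\nabla_xJ_i(x,z)$, and let $\Zcal\subset\R^n$ be the closed ball of radius $\smax$ about the origin.

\begin{assumption}[Costs and strategy sets]\label{a:basic}
Each $J_i:\R^n\times\R^n\to\R$ is continuously differentiable and convex in its first argument. Each $\Scal_i\subseteq\Zcal$ is nonempty, convex and compact. On $\Scal_i\times\Zcal$, both $|J_i|$ and $\|g_i\|$ are at most $\bar J$.
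\end{assumption}

The \emph{regret} of agent $i$ at $(s,\omega)$ is the amount it would save by playing a best response:
\[
R_i:=J_i(s_i,z_i(s|\omega))-\min_{x\in\Scal_i}J_i(x,z_i(s|\omega)).
\]

\subsection{Learning over independent networks}

Fix a \emph{reference law} $\pi$ under which all entries of $G$ and $P$ are independent, with $\E_\pi G=\bar G$ and $\E_\pi P_i=p_i\ge p>0$. The \emph{expected game} has costs and game operator
\[
\Jt_i(s):=\E_\pi J_i(s_i,z_i(s|\omega)),\qquad
\Ft_i(s):=\nabla_{s_i}\Jt_i(s)=\E_\pi g_i(s_i,z_i(s|\omega)).
\]

\begin{assumption}[Monotonicity of the expected game]\label{a:mono}
There is $\mu>0$ such that $(s-s')^\top(\Ft(s)-\Ft(s'))\ge\mu\|s-s'\|^2$ for all $s,s'\in\R^{nN}$.
\end{assumption}

The expected game then has a unique Nash equilibrium $\sbar$. With $\bar F:=\Ft(\sbar)$, it satisfies $\bar F_i^\top(x-\sbar_i)\ge0$ for all $i$ and $x\in\Scal_i$. We put $\gamma:=\mu p$.

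Given configurations $\omega^k=(G^k,P^k)$, a fixed $s^0\in\Scal$ and deterministic step sizes $\tau_k>0$, \emph{projected gradient play} is
\begin{equation}\label{eq:dyn}
s_i^{k+1}=\Pi_{\Scal_i}\big[s_i^k-\tau_kP_i^k\,g_i(s_i^k,z_i(s^k|\omega^k))\big].
\end{equation}
The profile $s^k$ is measurable with respect to $\Fcal_k:=\sigma(\omega^0,\dots,\omega^{k-1})$. We speak of \emph{independent rounds} when the $\omega^k$ are i.i.d.\ with law $\pi$.

\begin{theorem}[{\cite[Theorems 4.2 and 4.4 and their proofs]{ARP}}]\label{thm:ARP}
Suppose that Assumptions \ref{a:basic} and \ref{a:mono} hold and that rounds are independent. If $\sum_k\tau_k=\infty$ and $\sum_k\tau_k^2<\infty$, then $s^k\to\sbar$ almost surely. If $\tau_k=1/(\gamma(k+1))$, then $\E\|s^k-\sbar\|^2\le CN/(k+1)$.
\end{theorem}

\section{Time-Varying Network Games}\label{sec:model}

We now drop independence. Conditionally on the past, the gradients in \eqref{eq:dyn} may then be biased, and this section develops the estimates that replace unbiasedness. Assumptions \ref{a:basic} and \ref{a:mono} are in force throughout the section.

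\subsection{Random network model}

A \emph{network process} is any random sequence $(\omega^k)_{k\ge0}$ of configurations. We measure it only through the one-round quantities
\[
h_k:=\KL(\law(\omega^k)\,\|\,\pi).
\]
We have $h_k=0$ whenever $\omega^k$ has law $\pi$. Examples include links and agents that follow independent stationary Markov chains, however slowly these mix, a periodic schedule of samples from $\pi$, and the \emph{frozen} process $\omega^k=\omega^0\sim\pi$. Positive $h_k$ allows drift and dependence within a round. For instance, if all $p_i=1/2$ and a uniformly random half of the agents attends, independently of the links, then $h_k\le\log(N+1)$.

We weight the error and regret of agent $i$ in round $k$ by $w_i^k:=P_i^k/p_i$. When $h_k=0$, this amounts to conditioning on the agent being present. Some such restriction is necessary, since an agent who never attends never learns. For independent rounds the weight does not change the expected error or regret, because $P_i^k$ is independent of $(s^k,z_i(s^k|\omega^k))$.

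In general one must also average over time. Indeed, let $p_i=1/2$, let $P^k=P^0$ for $k<T$, and let $P_i^T=1-P_i^0$. Every round has the correct law, yet all agents present in round $T$ still hold their initial strategies.

\subsection{Learning dynamics}

Let $\bar z_j:=\E_\pi z_j(\sbar|\omega)$. For $s\in\Scal$ and a configuration $\omega$, define
\begin{gather*}
u_j:=s_j-\sbar_j,\qquad w_j:=P_j/p_j,\qquad d_j:=g_j(s_j,z_j(s|\omega))-\bar F_j,\qquad \beta_j:=\bar F_j^\top u_j\ge0,\\
\rho:=\Big(\frac1N\sum_jw_j\|u_j\|^2\Big)^{1/2},\qquad
\eta_j:=\|z_j(\sbar|\omega)-\bar z_j\|+\frac{\smax}{\sqrt N}.
\end{gather*}
An additional index $k$ means evaluation at $(s^k,\omega^k)$. Lemma \ref{lem:conc} in the appendix shows that $\E\eta_j^2\le C(1+h)/N$ whenever $\KL(\law(\omega)\|\pi)\le h$.

The function $f_j(x):=\Jt_j(x,\sbar_{-j})$ is $\mu$-strongly convex by Assumption \ref{a:mono}. It is minimized over $\Scal_j$ at $\sbar_j$, and $\nabla f_j(\sbar_j)=\bar F_j$. To compare it with the realized cost, note that $\|z_j(s|\omega)-z_j(\sbar|\omega)\|\le\rho$ by the Cauchy--Schwarz inequality. Also, under $\pi$, the aggregate $z_j(\sbar|\cdot)$ is an average of $N$ independent vectors of norm at most $\smax$. Hence, for fixed $(s,\omega)$,
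\begin{equation}\label{eq:agg}
\E_{\omega'\sim\pi}\|z_j(s|\omega)-z_j(\sbar|\omega')\|\le\rho+\eta_j .
\end{equation}

The following estimate holds along every trajectory. Its $\beta$ terms will control the regret when $\sbar_j$ lies on the boundary of $\Scal_j$.

\begin{proposition}\label{prop:step}
For all $j$ and $k$,
\[
\frac{\|u_j^{k+1}\|^2+2\tau_k\beta_j^{k+1}}{p_j}\le
\frac{\|u_j^{k}\|^2+2\tau_k\beta_j^{k}}{p_j}
-2\tau_kw_j^k\big(\beta_j^k+(u_j^k)^\top d_j^k\big)+\tau_k^2w_j^k\|d_j^k\|^2 .
\]
The inequality also holds with all three $\beta$ terms deleted.
\end{proposition}

\begin{proof}
If $P_j^k=0$, both versions are equalities. Otherwise let $\Delta:=u_j^{k+1}-u_j^k$. The characterization of the projection gives $\Delta^\top u_j^{k+1}\le-\tau_k(\bar F_j+d_j^k)^\top u_j^{k+1}$. Therefore
\begin{align*}
\|u_j^{k+1}\|^2-\|u_j^k\|^2&=2\Delta^\top u_j^{k+1}-\|\Delta\|^2\\
&\le-2\tau_k\beta_j^{k+1}-2\tau_k(u_j^k)^\top d_j^k-2\tau_k\Delta^\top d_j^k-\|\Delta\|^2\\
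&\le-2\tau_k\beta_j^{k+1}-2\tau_k(u_j^k)^\top d_j^k+\tau_k^2\|d_j^k\|^2 .
\end{align*}
Both versions follow because $w_j^k=1/p_j$ and $\beta_j^{k+1}\ge0$.
\end{proof}

\subsection{Decoupling the strategies from the network}

Call a random pair $(s,\omega)$ \emph{$h$-admissible} if $s\in\Scal$ and $\KL(\law(\omega)\|\pi)\le h<\infty$. The profile may depend on the configuration in any way. The next lemma shows that an inequality valid for fixed profiles in the expected game nearly survives for such pairs.

\begin{lemma}\label{lem:decouple}
Let $\phi_j:\Scal_j\times\Zcal\to\R$ be measurable functions with
\[
|\phi_j(x,z)|\le K\|x-\sbar_j\|,\qquad
|\phi_j(x,z)-\phi_j(x,z')|\le K\|x-\sbar_j\|\,\|z-z'\| .
\]
Let $\epsilon\ge0$, and suppose that $\sum_j\E_\pi\phi_j(x_j,z_j(x|\omega))\ge-\epsilon$ for every deterministic $x\in\Scal$. For an $h$-admissible pair, put $U:=(\E\sum_jw_j\|u_j\|^2)^{1/2}$. Then
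\begin{equation}\label{eq:dec}
\E\sum_jw_j\phi_j(s_j,z_j(s|\omega))\ge-\epsilon-CKU\sqrt{1+h+U}.
\end{equation}
In particular, the left side is at least $-\epsilon-\frac\mu4U^2-C(K^2(1+h)+K^4)$.
\end{lemma}

\begin{proof}
The last claim follows from \eqref{eq:dec} by Young's inequality. If $U=0$, the left side of \eqref{eq:dec} is zero, so assume $U>0$ and put $\Lambda:=\sqrt{1+h+U}$. Extend $\phi_j$ to all $z\in\R^n$ by composing with $\Pi_\Zcal$, which preserves both bounds.

Let $v_j:=P_ju_j$, so that $\E\|v\|^2\le U^2$. Let $\xi$ be a standard Gaussian vector in $\R^{nN}$, independent of $(s,\omega)$, and set
\[
Y:=v+\sqrt U\,\xi .
\]
We show that $Y$ nearly determines the aggregates while revealing little about who is present. We then resample the profile given $Y$.

\emph{Step 1: the aggregates.} The matrix $A:=(\bar G\otimes\mathbb I_n)/N$ satisfies $\|A\|\le1$ and $\|A\|_F^2\le n$. Define $\hat v:=\E[v|Y]$ and $\hat z:=\bar z+A\hat v$. Then
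\[
z(s|\omega)-\hat z=\big[z(\sbar|\omega)-\bar z\big]+\tfrac1N\big((G-\bar G)\otimes\mathbb I_n\big)v+A(v-\hat v).
\]
By Lemma \ref{lem:conc} and $\|v\|\le2\smax\sqrt N$, the first two terms have $L^2$ norm at most $C\sqrt{1+h}$. Since $A\hat v$ is the best mean-square predictor of $Av$ from $Y$, the third has $L^2$ norm at most $\|A(v-Y)\|_{L^2}=\sqrt U\|A\|_F$. Thus
\begin{equation}\label{eq:d1}
\|z(s|\omega)-\hat z\|_{L^2}\le C\Lambda .
\end{equation}

\emph{Step 2: the participants.} Let $q_j:=\Prob(P_j=1|Y)$, and let $\pi_P$ be the law of $P$ under $\pi$. Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals. Together with Pinsker's inequality, this gives
\[
2\,\E\sum_j(q_j-p_j)^2\le\E\,\KL(\law(P|Y)\|\pi_P)=\KL(\law(P)\|\pi_P)+I(P;Y).
\]
The first term on the right is at most $h$. By data processing, the second satisfies
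\[
I(P;Y)\le I(v;Y)\le\E\,\KL\big(\mathcal N(v,U\mathbb I)\,\|\,\mathcal N(0,U\mathbb I)\big)=\frac{\E\|v\|^2}{2U}\le\frac U2 .
\]
Put $\theta_j:=p_j/\max\{p_j,q_j\}\in(0,1]$. Since $1-\theta_j\le|q_j-p_j|/p$, we obtain
\begin{equation}\label{eq:d2}
\E\sum_j(1-\theta_j)^2\le C\Lambda^2 .
\end{equation}

\emph{Step 3: resampling.} Given $Y$, draw $s_1',\dots,s_N'$ independently, with
\[
\Prob(s_j'\in B\,|\,Y)=\theta_j\,\E[w_j\mathbf 1_B(s_j)|Y]+(1-\theta_jq_j/p_j)\,\mathbf 1_B(\sbar_j).
\]
This is a probability measure on $\Scal_j$ because $\theta_jq_j\le p_j$. If $\psi$ is bounded and measurable and $\psi(\sbar_j,Y)=0$, then
\begin{equation}\label{eq:d3}
\E[\psi(s_j',Y)|Y]=\theta_j\,\E[w_j\psi(s_j,Y)|Y].
\end{equation}
In particular, $\E\|s'-\sbar\|^2\le U^2$ and $p_j\E[s_j'-\sbar_j|Y]=\theta_j\hat v_j$.

Draw $\omega'\sim\pi$ independently of everything else, and let $z':=z(s'|\omega')$. Given $Y$, each $z_j'$ is an average of $N$ independent vectors of norm at most $\smax$. Hence $\|z'-\E[z'|Y]\|_{L^2}\le\smax$. Moreover, $\hat z-\E[z'|Y]$ is the image under $A$ of the vector with blocks $(1-\theta_j)\hat v_j$, and $\|\hat v_j\|\le2\smax$. By \eqref{eq:d2},
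\begin{equation}\label{eq:d4}
\|z'-\hat z\|_{L^2}\le C\Lambda .
\end{equation}

\emph{Step 4: comparison.} Note that $\E\sum_jw_j^2\|u_j\|^2\le U^2/p$. Using \eqref{eq:d1}, \eqref{eq:d2}, \eqref{eq:d3} and \eqref{eq:d4} in this order, with the Cauchy--Schwarz inequality at each inequality, we get
\begin{align*}
\E\sum_jw_j\phi_j(s_j,z_j(s|\omega))
&\ge\E\sum_jw_j\phi_j(s_j,\hat z_j)-CKU\Lambda\\
&\ge\E\sum_j\theta_jw_j\phi_j(s_j,\hat z_j)-CKU\Lambda\\
&=\E\sum_j\phi_j(s_j',\hat z_j)-CKU\Lambda\\
&\ge\E\sum_j\phi_j(s_j',z_j(s'|\omega'))-CKU\Lambda .
\end{align*}
Since $s'$ is independent of $\omega'$, the last expectation is at least $-\epsilon$ by hypothesis.
\end{proof}

\section{Convergence and Regret Analysis}\label{sec:analysis}

We first bound each agent's distance from equilibrium, then its regret, and finally show that the bounds are sharp.

\subsection{Convergence}

We use the following regularity and step size conditions.

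\begin{assumption}[Lipschitz gradients]\label{a:grad}
There is $L\ge\mu$ such that $\|g_i(x,z)-g_i(x',z')\|\le L(\|x-x'\|+\|z-z'\|)$ on $\Scal_i\times\Zcal$ for all $i$.
\end{assumption}

\begin{assumption}[Step size]\label{a:step}
The sequence $(\tau_k)$ is nonincreasing and $\tau_0\le\bar\tau:=\gamma/(36L^2)$.
\end{assumption}

Under Assumption \ref{a:grad}, $\nabla f_j$ is $L$-Lipschitz on $\Scal_j$, and \eqref{eq:agg} gives
\begin{equation}\label{eq:gf}
\|g_j(x,z_j(s|\omega))-\nabla f_j(x)\|\le L(\rho+\eta_j)\qquad\text{for all }x\in\Scal_j .
\end{equation}

Lemma \ref{lem:decouple} shows that the game among the agents who are present inherits strong monotonicity toward $\sbar$. The loss does not grow with $N$, although the sums involved have $N$ terms.

\begin{proposition}\label{prop:mono}
Suppose that Assumptions \ref{a:basic}--\ref{a:grad} hold. Every $h$-admissible pair satisfies
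\[
\E\sum_jw_ju_j^\top d_j\ge\frac{3\mu}4\,\E\sum_jw_j\|u_j\|^2-C(1+h).
\]
\end{proposition}

\begin{proof}
Apply Lemma \ref{lem:decouple} to $\phi_j(x,z):=(x-\sbar_j)^\top(g_j(x,z)-\bar F_j)-\mu\|x-\sbar_j\|^2$, with $K=\max\{L,2\bar J+2\mu\smax\}$. Its hypothesis holds with $\epsilon=0$ by Assumption \ref{a:mono}.
\end{proof}

To obtain bounds for a single agent $i$, we add its error to a multiple of the population average. Fix $i$, let $\kappa:=16L^2/(\mu^2p)\ge1$ and $a_j:=\mathbf 1_{\{j=i\}}+\kappa/N$, and define
\[
W:=\sum_j\frac{a_j}{p_j}\|u_j\|^2,\quad
Q:=\sum_ja_jw_j\|u_j\|^2,\quad
H:=\sum_ja_jw_ju_j^\top d_j,\quad
D:=\sum_ja_jw_j\|d_j\|^2 .
\]
Then $Q=w_i\|u_i\|^2+\kappa\rho^2\le W\le C$ and $D\le C$.

\begin{lemma}\label{lem:weights}
Suppose that Assumptions \ref{a:basic}--\ref{a:grad} hold, and let $(s,\omega)$ be $h$-admissible. Then:
\begin{enumerate}
\item $\E D\le(9L^2/p)\,\E Q+C(1+h)/N$.
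\item $\E H\ge(\mu/2)\,\E Q-C(1+h)/N$.
\item If $s$ is deterministic and $\omega\sim\pi$, then $\E H\ge(7\mu/8)\,\E Q$ and $\E Q\ge pW$.
\end{enumerate}
\end{lemma}

\begin{proof}
1) By \eqref{eq:gf}, $\|d_j\|\le L(\|u_j\|+\rho+\eta_j)$. Since $\sum_ja_jw_j\le2\kappa/p$,
\[
D\le3L^2\Big(Q+\frac{2\kappa\rho^2}p+\frac1p\sum_ja_j\eta_j^2\Big).
\]
Now use $\kappa\rho^2\le Q$ and Lemma \ref{lem:conc}.

2) By \eqref{eq:gf}, strong convexity of $f_i$, and $Lxy\le\frac\mu8x^2+\frac{2L^2}\mu y^2$,
\[
w_iu_i^\top d_i\ge\mu w_i\|u_i\|^2-Lw_i\|u_i\|(\rho+\eta_i)
\ge\tfrac{3\mu}4w_i\|u_i\|^2-\tfrac\mu8\kappa\rho^2-C\eta_i^2 .
\]
Take expectations and add $\kappa/N$ times the inequality of Proposition \ref{prop:mono}.

3) Since $G_{jj}=0$, the weight $w_j$ is independent of $d_j$, and it has mean one. Thus $\E Q=\sum_ja_j\|u_j\|^2\ge pW$ and
\[
\E H=u_i^\top(\Ft_i(s)-\bar F_i)+\frac\kappa Nu^\top(\Ft(s)-\bar F).
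\]
Assumption \ref{a:grad} gives $\|\Ft_i(s)-\nabla f_i(s_i)\|\le L\|u\|/\sqrt N$. Hence $\E H\ge\mu\,\E Q-L\|u_i\|\|u\|/\sqrt N\ge\frac{7\mu}8\E Q$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{a:basic}--\ref{a:step} hold. Let $(\omega^k)$ be any network process, and let $i$ be any agent.
\begin{enumerate}
\item For all $T\ge1$,
\[
\sum_{k=0}^{T-1}\E\big[w_i^k\|s_i^k-\sbar_i\|^2\big]\le C\Big(\frac1{\tau_{T-1}}+\sum_{k=0}^{T-1}\frac{1+h_k}N\Big).
\]
\item If moreover $h_k\le h$ and $\Prob(P_j^k=1|\Fcal_k)\ge q>0$ for all $j$ and $k$, then for all $k$,
\[
\E\|s_i^k-\sbar_i\|^2\le C\exp\Big(-\frac{3\mu q}4\sum_{l<k}\tau_l\Big)+\frac{C(1+h)}{qN}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Phi_k:=W_k+2\tau_k\beta_i^k/p_i$, so that $0\le\Phi_k\le C$. Apply Proposition \ref{prop:step} to agent $i$, with or without the $\beta$ terms. Add $\kappa/N$ times the version without $\beta$ terms for every $j$. Since $\tau_{k+1}\le\tau_k$, this gives
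\begin{align}
\Phi_{k+1}&\le\Phi_k-2\tau_k(w_i^k\beta_i^k+H_k)+\tau_k^2D_k,\label{eq:Phi}\\
W_{k+1}&\le W_k-2\tau_kH_k+\tau_k^2D_k.\label{eq:W}
\end{align}
We may assume that the $h_k$ in question are finite. The pair $(s^k,\omega^k)$ is then $h_k$-admissible, whatever the dependence between rounds. Since $9L^2\tau_k/p\le\mu/4$, Lemma \ref{lem:weights} yields
\begin{equation}\label{eq:drift}
\E[2H_k-\tau_kD_k]\ge\tfrac{3\mu}4\E Q_k-C(1+h_k)/N .
\end{equation}

1) Summation by parts gives $\sum_{k<T}(\Phi_k-\Phi_{k+1})/\tau_k\le C/\tau_{T-1}$. Combining this with \eqref{eq:Phi} and \eqref{eq:drift},
\begin{equation}\label{eq:sum}
\sum_{k<T}\E[w_i^k\beta_i^k+Q_k]\le C\Big(\frac1{\tau_{T-1}}+\sum_{k<T}\frac{1+h_k}N\Big).
\end{equation}
The claim follows from $\beta_i^k\ge0$ and $Q_k\ge w_i^k\|u_i^k\|^2$.

2) The additional hypothesis gives $\E Q_k\ge q\,\E W_k$. By \eqref{eq:W} and \eqref{eq:drift},
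\[
\E W_{k+1}\le\big(1-\tfrac34\mu q\tau_k\big)\E W_k+C\tau_k(1+h)/N .
\]
Iterate this inequality and use $\|u_i^k\|^2\le W_k$.
\end{proof}

Part 2) applies, for example, when attendance is drawn afresh in each round and the links are arbitrarily persistent. When all of $\omega^k$ is drawn afresh, the residual term $1/N$ gains a factor $\tau_k$. For the almost sure form of this statement we use the following case of the Robbins--Siegmund theorem.

\begin{lemma}[\cite{RS}]\label{lem:RS}
Let $V_k$ and $b_k$ be nonnegative and adapted to $(\Fcal_k)$. If $\E[V_{k+1}|\Fcal_k]\le V_k+b_k$ and $\sum_kb_k<\infty$ almost surely, then $V_k$ has a finite limit almost surely.
\end{lemma}

\begin{theorem}\label{thm:iid}
Suppose that Assumptions \ref{a:basic}--\ref{a:step} hold, that rounds are independent, and that $\tau_{k+1}\ge\tau_k(1-\gamma\tau_k)$ for all $k$. Let $\Gamma_k:=\exp(-\frac32\gamma\sum_{l<k}\tau_l)$. For every agent $i$:
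\begin{enumerate}
\item $\E\|s_i^k-\sbar_i\|^2\le C(\tau_k/N+\Gamma_k)$ for all $k$.
\item If $\sup_kk\tau_k<\infty$, then almost surely
\[
\limsup_{k\to\infty}\frac{\|s_i^k-\sbar_i\|^2}{\tau_k\log\log k}\le\frac CN .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
1) Conditionally on $\Fcal_k$, parts 1) and 3) of Lemma \ref{lem:weights} apply with $h=0$. By \eqref{eq:Phi}, for a constant $C_1$ of the same kind as $C$,
\[
\E[\Phi_{k+1}|\Fcal_k]\le\Phi_k-2\tau_k\beta_i^k-\tfrac32\gamma\tau_kW_k+\frac{C_1\tau_k^2}N
\le\big(1-\tfrac32\gamma\tau_k\big)\Phi_k+\frac{C_1\tau_k^2}N .
\]
The last step uses $\frac32\gamma\tau_k\le p_i$. The sequence $y_k:=2C_1\tau_k/(\gamma N)$ satisfies
\[
\big(1-\tfrac32\gamma\tau_k\big)y_k+C_1\tau_k^2/N=(1-\gamma\tau_k)y_k\le y_{k+1}.
\]
By induction,
\begin{equation}\label{eq:Phiiid}
\E\Phi_k\le\Phi_0\Gamma_k+y_k ,
\end{equation}
which proves the claim.

2) Put $X_k:=W_k/\tau_k$ and $M_k:=2(\tau_k/\tau_{k+1})(\E[H_k|\Fcal_k]-H_k)$. We have $\E[H_k|\Fcal_k]\ge\frac78\gamma W_k$ and $\tau_k/\tau_{k+1}\le(1-\gamma\tau_k)^{-1}\le2$. Since $1-\frac74x\le(1-x)(1-\frac34x)$, inequality \eqref{eq:W} gives
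\[
X_{k+1}\le\big(1-\tfrac34\gamma\tau_k\big)X_k+M_k+C\tau_k .
\]
By the Cauchy--Schwarz inequality, $H_k^2\le W_kD_k$. With Lemma \ref{lem:weights}, this implies
\[
|M_k|\le C\sqrt{W_k},\qquad\E[M_k^2|\Fcal_k]\le CW_k(W_k+1/N).
\]
Let $\lambda:=cN$, where $c>0$ is a sufficiently small constant independent of $N$. On the event $\mathcal A_k:=\{W_k\le N^{-2}\}\in\Fcal_k$, we then have $|\lambda M_k|\le1$ and $\lambda^2\E[M_k^2|\Fcal_k]\le\frac14\gamma\lambda\tau_kX_k$. Since $e^x\le1+x+x^2$ for $|x|\le1$, on $\mathcal A_k$ we obtain
\[
\E[e^{\lambda X_{k+1}}|\Fcal_k]\le\exp\big(\lambda X_k+\lambda\tau_k(C-\tfrac\gamma2X_k)\big)\le e^{\lambda X_k}+C_N\tau_k .
\]
Here $C_N<\infty$ may depend on $N$. The last inequality holds because the exponent exceeds $\lambda X_k$ only if $X_k\le2C/\gamma$. Outside $\mathcal A_k$ we use the deterministic bound $e^{\lambda X_{k+1}}\le e^{C\lambda/\tau_{k+1}}$.

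The step sizes are square summable, and they are not summable because $1/\tau_{k+1}\le1/\tau_k+2\gamma$. By Theorem \ref{thm:ARP}, almost surely only finitely many $\mathcal A_k$ fail. Lemma \ref{lem:RS} therefore applies, for $k\ge3$, to
\[
V_k:=\frac{e^{\lambda X_k}}{\log^2k},\qquad
b_k:=\frac{C_N\tau_k}{\log^2k}+e^{C\lambda/\tau_{k+1}}\mathbf 1_{\mathcal A_k^c}.
\]
Thus $V_k$ is almost surely bounded, and $\limsup_kX_k/\log\log k\le2/\lambda=2/(cN)$.
\end{proof}

A short initial phase with constant step size removes the transient $\Gamma_k$.

\begin{corollary}\label{cor:iid}
Suppose that Assumptions \ref{a:basic}--\ref{a:grad} hold and that rounds are independent. Let $k_N:=\lceil\log N/(\gamma\bar\tau)\rceil$ and $1/\tau_k:=1/\bar\tau+\gamma\max\{k-k_N,0\}$. For all $i$ and $k>2k_N$,
\[
\E\|s_i^k-\sbar_i\|^2\le\frac C{Nk},\qquad\E\|s^k-\sbar\|^2\le\frac Ck .
\]
Moreover, $\limsup_kk\|s_i^k-\sbar_i\|^2/\log\log k\le C/N$ almost surely.
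\end{corollary}

\begin{proof}
For $l\ge k_N$ we have $\tau_{l+1}/\tau_l=(1+\gamma\tau_l)^{-1}\ge e^{-\gamma\tau_l}\ge1-\gamma\tau_l$. Hence Theorem \ref{thm:iid} applies, and for $k\ge k_N$,
\begin{equation}\label{eq:Gamma}
\Gamma_k\le e^{-\gamma\bar\tau k_N}\,\tau_k/\bar\tau\le\tau_k/(\bar\tau N).
\end{equation}
Finally, $\tau_k\le2/(\gamma k)$ for $k>2k_N$.
\end{proof}

Agents who do not know $N$ can replace $k_N$ by zero. Then $\Gamma_k\le(\tau_k/\bar\tau)^{3/2}$, and the mean-square error of each agent is at most $C(1/(Nk)+k^{-3/2})$.

\subsection{Regret guarantees}

As in \cite{ARP}, the regret $R_i^k$ compares agent $i$ with its best response in round $k$, so the comparator changes from round to round. With the constant step size $\bar\tau$ and bounded $h_k$, the next theorem bounds the expected \emph{cumulative} regret of every agent by $C(1+T/N)$.

\begin{theorem}\label{thm:regret}
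Suppose that Assumptions \ref{a:basic}--\ref{a:step} hold. Let $(\omega^k)$ be any network process and let $T\ge1$.
\begin{enumerate}
\item For every agent $i$,
\[
\sum_{k=0}^{T-1}\E[w_i^kR_i^k]\le C\Big(\frac1{\tau_{T-1}}+\sum_{k=0}^{T-1}\frac{1+h_k}N\Big).
\]
\item If each $\omega^k$ has law $\pi$ and $\delta\in(0,1)$, then with probability at least $1-\delta$,
\[
\max_i\sum_{k=0}^{T-1}w_i^kR_i^k\le C\Big(\frac1{\tau_{T-1}}+\frac{T(1+\log(N/\delta))}N\Big).
\]
\item In the setting of Corollary \ref{cor:iid}, $\E R_i^k\le C/N$ for all $i$ and all $k\ge k_N$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $(s,\omega)$ and $x\in\Scal_i$, and write $z_i=z_i(s|\omega)$. Integrating \eqref{eq:gf} along the segment from $x$ to $s_i$ gives
\[
J_i(s_i,z_i)-J_i(x,z_i)\le f_i(s_i)-f_i(x)+L(\rho+\eta_i)\big(\|u_i\|+\|x-\sbar_i\|\big).
\]
We also have $f_i(s_i)-f_i(\sbar_i)\le\beta_i+\frac L2\|u_i\|^2$ and $f_i(x)-f_i(\sbar_i)\ge\frac\mu2\|x-\sbar_i\|^2$. Maximizing over $\|x-\sbar_i\|$ yields
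\begin{equation}\label{eq:R}
R_i\le\beta_i+C\big(\|u_i\|^2+\rho^2+\eta_i^2\big).
\end{equation}

1) By \eqref{eq:R}, $w_iR_i\le w_i\beta_i+C(Q+\eta_i^2)$. Apply \eqref{eq:sum} and Lemma \ref{lem:conc}.

2) Take $C$ from part 1), and let $B_i$ be the event that the sum for agent $i$ exceeds the stated bound. Suppose that $\Prob(B_i)\ge\delta/N$. Conditioned on $B_i$, each $\omega^k$ has density at most $N/\delta$ with respect to $\pi$. The conditioned sequence is thus a network process with $h_k\le\log(N/\delta)$, and its iterates still obey \eqref{eq:dyn}. By part 1), the conditional mean of the sum is at most the stated bound, which contradicts the definition of $B_i$. Hence $\Prob(B_i)<\delta/N$, and a union bound finishes the proof.

3) By \eqref{eq:Phiiid} and \eqref{eq:Gamma}, $\E\Phi_k\le C\tau_k/N$. Insert $\beta_i^k\le\Phi_k/(2\tau_k)$ and $\|u_i^k\|^2+\rho_k^2\le\Phi_k$ into \eqref{eq:R}, and use Lemma \ref{lem:conc}.
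\end{proof}

We next remove Assumption \ref{a:grad}. In its place we use the Lipschitz condition on costs from the regret analysis of \cite{ARP}, which we need only on a bounded set.

\begin{assumption}[Lipschitz costs]\label{a:cost}
For all $i$, $|J_i(x,z)-J_i(x',z')|\le L_J(\|x-x'\|+\|z-z'\|)$ whenever $x,x',z,z'$ have norm at most $\smax+2$.
\end{assumption}

Gradients may now change abruptly with the aggregate. We therefore apply Lemma \ref{lem:decouple} to finite differences of the costs.

\begin{lemma}\label{lem:nonsmooth}
Suppose that Assumptions \ref{a:basic}, \ref{a:mono} and \ref{a:cost} hold. Every $0$-admissible pair satisfies
\[
\E\sum_jw_ju_j^\top d_j\ge\frac{3\mu}4\,\E\sum_jw_j\|u_j\|^2-CN^{4/5}.
\]
\end{lemma}

\begin{proof}
Let $t:=N^{-1/5}$. For $x\in\Scal_j$, put $r:=\|x-\sbar_j\|$ and $e:=(x-\sbar_j)/r$, with $e:=0$ if $r=0$. Define
\[
\phi_j(x,z):=r\,\frac{J_j(x,z)-J_j(x-te,z)}t-re^\top\bar F_j-\mu r^2 .
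\]
By convexity, $\phi_j(s_j,z_j(s|\omega))\le u_j^\top d_j-\mu\|u_j\|^2$. The bounds in Lemma \ref{lem:decouple} hold with $K=C/t$. Since $Nt=t^{-4}=N^{4/5}$, it suffices to verify the remaining hypothesis of that lemma with $\epsilon=CNt$.

Fix $x\in\Scal$, with corresponding $r_j$ and $e_j$, and let $\omega\sim\pi$. Draw $\lambda_1,\dots,\lambda_N$ independently of each other and of $\omega$. Each equals $1$ with probability $t/(2+t)$ and is otherwise uniform on $[-t,0]$. Then $\E\lambda_j=0$ and $\E|\lambda_j|\le t$. Put $x_j':=x_j+\lambda_je_j$ and $z_j':=z_j(x'|\omega)$. These vectors have norm at most $\smax+1$, so $\|g_j(x_j',z_j')\|\le L_J$. Assumption \ref{a:mono}, applied to $x'$ and $\sbar$, gives
\begin{align*}
0&\le\sum_j\E\big[(r_j+\lambda_j)e_j^\top(g_j(x_j',z_j')-\bar F_j)-\mu\|(r_j+\lambda_j)e_j\|^2\big]\\
&\le\sum_j\E\big[r_je_j^\top(g_j(x_j',z_j')-\bar F_j)-\mu r_j^2\big]+CNt\\
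&\le\sum_j\E\,\phi_j(x_j,z_j')+CNt .
\end{align*}
For the last step, note that $\lambda_j$ is independent of $z_j'$ because $G_{jj}=0$. The average of $e_j^\top g_j(x_j+\lambda e_j,z_j')$ over $\lambda\in[-t,0]$ is exactly the difference quotient in $\phi_j$, and the atom at $1$ has mass at most $t$.

Finally, the $\lambda_j$ are independent and centered, so $\E\|z_j'-z_j(x|\omega)\|\le N^{-1/2}$. Replacing $z_j'$ by $z_j(x|\omega)$ therefore changes each summand by at most $C/(t\sqrt N)\le Ct$.
\end{proof}

\begin{theorem}\label{thm:nonsmooth}
Suppose that Assumptions \ref{a:basic}, \ref{a:mono} and \ref{a:cost} hold. Let $i$ be any agent and let $T\ge1$.
\begin{enumerate}
\item If rounds are independent and $\tau_k=1/(\gamma(k+1))$, then $\frac1T\sum_{k<T}\E R_i^k\le C(T^{-1/2}+N^{-1/2})$.
\item If each $\omega^k$ has law $\pi$, with arbitrary dependence between rounds, and $\tau_k=(k+1)^{-1/2}$, then $\frac1T\sum_{k<T}\E[w_i^kR_i^k]\le C(T^{-1/4}+N^{-1/10})$.
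\end{enumerate}
\end{theorem}

\begin{proof}
Write $z_i^k=z_i(s^k|\omega^k)$ and $\ell_k:=J_i(s_i^k,z_i^k)-J_i(\sbar_i,z_i^k)$. By \eqref{eq:agg}, the functions $J_i(\cdot,z_i^k)$ and $f_i$ differ by at most $L_J(\rho_k+\eta_i^k)$ on $\Scal_i$. Since $\sbar_i$ minimizes $f_i$ there,
\begin{equation}\label{eq:R2}
R_i^k\le\ell_k+2L_J(\rho_k+\eta_i^k),\qquad\E\eta_i^k\le C/\sqrt N .
\end{equation}
We bound the sum of the $\ell_k$ by the online gradient descent arguments of \cite{Zin,HAK}. They start from nonexpansiveness of the projection, which gives
\begin{equation}\label{eq:ogd}
P_i^k(u_i^k)^\top g_i(s_i^k,z_i^k)\le\frac{\|u_i^k\|^2-\|u_i^{k+1}\|^2}{2\tau_k}+\frac{\tau_k\bar J^2}2 .
\end{equation}

1) Let $y_k:=\E\|u_i^k\|^2$. By independence and $\mu$-strong convexity of $\Jt_i$ in $s_i$, the left side of \eqref{eq:ogd} has mean at least $p_i(\E\ell_k+\mu y_k/2)$. Hence
\[
\E\ell_k\le\frac{\gamma(k+1)}{2p_i}(y_k-y_{k+1})-\frac\mu2y_k+\frac C{k+1}.
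\]
After summation every $y_k$ has a nonpositive coefficient, since $\gamma\le\mu p_i$. Thus $\sum_{k<T}\E\ell_k\le C(1+\log T)$. Theorem \ref{thm:ARP} gives $\E\rho_k\le C/\sqrt{k+1}$, and the claim follows from \eqref{eq:R2}.

2) By convexity, the left side of \eqref{eq:ogd} is at least $P_i^k\ell_k$. Summation by parts gives $\sum_{k<T}w_i^k\ell_k\le C\sqrt T$. Next let $V_k:=\frac1N\sum_j\|u_j^k\|^2/p_j\le C$. Proposition \ref{prop:step} and Lemma \ref{lem:nonsmooth} imply
\[
\E V_{k+1}\le\E V_k-\tfrac32\mu\tau_k\E\rho_k^2+C\tau_kN^{-1/5}+C\tau_k^2 .
\]
Dividing by $\tau_k$ and summing yields $\frac1T\sum_{k<T}\E\rho_k^2\le C(T^{-1/2}+N^{-1/5})$. The claim follows from \eqref{eq:R2}, the bound $w_i^k\le1/p$ and Jensen's inequality.
\end{proof}

\subsection{Lower bounds}

One linear quadratic game shows that the rates obtained under Assumption \ref{a:grad} are sharp. Let $n=1$ and $N=2m$. Each agent $j\le m$ has $\Scal_j=\{1\}$, cost $\frac12(x-1)^2$ and $p_j=1/2$. Each agent $i>m$ has $\Scal_i=[0,1]$, cost $\frac12(x-z)^2$ and $p_i=1$. The links are deterministic, with $G_{ij}=1$ if $j\le m<i$ and $G_{ij}=0$ otherwise. This defines $\pi$. For $|\varepsilon|\le1/4$, let $\pi_\varepsilon$ be the same law with $p_j=1/2+\varepsilon$ for $j\le m$.

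For each reference law $\pi_\varepsilon$ with $\varepsilon\ge0$, the operator $\Ft$ differs from the identity by a $\frac38$-Lipschitz map. Assumptions \ref{a:basic}--\ref{a:grad} therefore hold with $\mu=p=1/2$, $L=\smax=1$ and $\bar J=2$. A \emph{learning rule} is any choice of $s^k\in\Scal$ based on all past configurations and on independent randomness.

\begin{proposition}\label{prop:lower}
In this game, the following statements hold for every agent $i>m$.
\begin{enumerate}
\item For each $h\in[0,N]$ there is a network process with $h_k\le h$ under which every learning rule has $\E R_i^k\ge(1+h)/(128N)$ for all $k$.
\item Let $k\ge1$ and $\varepsilon=(8Nk)^{-1/2}$, and let rounds be independent. For every learning rule, the average of $\E|s_i^k-\sbar_i|^2$ over the two reference laws $\pi$ and $\pi_\varepsilon$ is at least $1/(256Nk)$. For the frozen process and $\varepsilon=(8N)^{-1/2}$, this average is at least $1/(256N)$ for all $k$.
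\item In the setting of Corollary \ref{cor:iid} with reference law $\pi$, gradient play satisfies $\limsup_kk|s_i^k-\sbar_i|^2/\log\log k\ge1/(36N)$ almost surely.
\end{enumerate}
\end{proposition}

\begin{proof}
The aggregate of agent $i$ is $z^k=\frac1N\sum_{j\le m}P_j^k$. Under $\pi_\varepsilon$ it has mean $1/4+\varepsilon/2$, which is the corresponding $\sbar_i$, and variance $(1/4-\varepsilon^2)/(2N)$. Bounding each Bernoulli relative entropy by the $\chi^2$ divergence gives $\KL(\pi_\varepsilon\|\pi)\le2N\varepsilon^2$.

1) Draw the rounds independently from $\frac12(\pi_\varepsilon+\pi_{-\varepsilon})$, where $\varepsilon^2=h/(16N)$. By convexity of relative entropy, $h_k\le h$. Since $z^k$ is independent of $s_i^k$,
\[
\E R_i^k=\tfrac12\E(s_i^k-z^k)^2\ge\tfrac12\operatorname{Var}z^k\ge\frac12\Big(\frac3{32N}+\frac{\varepsilon^2}4\Big)\ge\frac{1+h}{128N}.
\]

2) We use Le Cam's two-point argument. In both cases the two laws of the observations have relative entropy at most $1/4$, so their total variation distance is at most $1/2$. The two equilibria differ by $\varepsilon/2$, so the squared distances of any number from them sum to at least $\varepsilon^2/8$. Integrating against the minimum of the two laws shows that the two mean-square errors sum to at least $\varepsilon^2/16$.

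3) The projection is inactive, so $z^l-1/4=(u_i^{l+1}-u_i^l)/\tau_l+u_i^l$. The increments of $1/\tau_l$ lie in $[0,1]$, and summation by parts gives
\[
\Big|\sum_{l<k}(z^l-\tfrac14)\Big|\le\frac{|u_i^k|}{\tau_{k-1}}+\frac{|u_i^0|}{\tau_0}+\sum_{l<k}|u_i^l| .
\]
Divide by $\sqrt{k\log\log k}$. By the law of the iterated logarithm, the left side has upper limit $1/(2\sqrt N)$ almost surely. The right side has upper limit at most $3\limsup_k|u_i^k|\sqrt{k/\log\log k}$.
\end{proof}

A variant of the example shows that Assumption \ref{a:grad} cannot be dropped from the convergence theorems. Link each $i>m$ only to agent $i-m$, and give it the cost $\frac12(x-\frac12\sin(Nz))^2$. Then $\Ft_i(s)=s_i-\frac14\sin s_{i-m}$, so Assumptions \ref{a:basic} and \ref{a:mono} hold uniformly in $N$. For nonincreasing $\tau_k\le1$, the dynamics are
\[
s_i^{k+1}=(1-\tau_k)s_i^k+\tau_k\tfrac{\sin1}2P_{i-m}^k .
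\]
With independent rounds, the inequality $\tau^2\ge\frac\tau2(1-(1-\tau)^2)$ gives $\operatorname{Var}s_i^k\ge\frac{\sin^21}{32}\tau_{k-1}(1-\prod_{l<k}(1-\tau_l)^2)$, which has no factor $1/N$. With the frozen process and $\sum_k\tau_k=\infty$, the error $|s_i^k-\sbar_i|$ tends to $(\sin1)/4$ for every even $N$.

\section{Conclusion}\label{sec:conclusion}

Gradient play in a large network game does not need independent rounds. If the expected game is strongly monotone, gradients are Lipschitz and each round is within bounded relative entropy of the reference law, then every agent attains average regret of the optimal order $1/N$, however the rounds are coupled. Independence reduces each agent's mean-square error further, to the optimal order $1/(Nk)$. The best exponents for costs that are only Lipschitz, and the best dependence on $L/\mu$ and $p$, remain open.

\section{Appendix}

\begin{lemma}\label{lem:conc}
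If $\KL(\law(\omega)\|\pi)\le h$, then $\E\eta_j^2\le C(1+h)/N$ for every $j$, and $\E\|G-\bar G\|^2\le C(N+h)$.
\end{lemma}

\begin{proof}
The Donsker--Varadhan inequality states that $\E\psi(\omega)\le h+\log\E_\pi e^{\psi}$ for bounded measurable $\psi$. Suppose that, under $\pi$, the variable $X$ is a centered sum of independent terms whose ranges have squared lengths summing to at most one. Hoeffding's inequality gives $\pi(X^2>t)\le2e^{-2t}$, and so $\E_\pi e^{X^2}\le3$.

Each coordinate of $\sqrt N(z_j(\sbar|\omega)-\bar z_j)/\smax$ is such a sum. Its second moment under the law of $\omega$ is therefore at most $h+\log3$, which proves the first bound.

For unit vectors $x,y\in\R^N$, the variable $x^\top(G-\bar G)y$ is also such a sum. Let $\mathcal E$ be a $1/4$-net of the unit sphere with at most $9^N$ points. Then $\|G-\bar G\|\le2\max_{x,y\in\mathcal E}|x^\top(G-\bar G)y|$, so $\E_\pi e^{\|G-\bar G\|^2/4}\le3\cdot81^N$. The second bound follows.
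\end{proof}

\end{document}
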